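\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand\bR{\mathbb{R}}
\newcommand\bE{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\def\dd{\mathrm{d}}
\def\mm{\mathrm{m}}
\newcommand\opr[1]{\mathrm{#1}}

\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\begin{document}

\title[Small ball probabilities by a change of drift]
{Small Ball Probabilities for the Infinite-Dimensional
Ornstein-Uhlenbeck Process by a Change of Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lototsky studied the logarithmic asymptotics of small ball probabilities in
Sobolev norms for a diagonalizable stochastic parabolic equation with additive
space-time white noise and zero initial condition. This paper gives a short
proof of his theorem for the whole range of Sobolev exponents, with a
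correction: at the critical exponent, the small ball constant is four times the
one originally stated. The proof changes the drift of each Fourier coefficient
and then evaluates one series. It needs only the leading term of the Weyl law
and uses no Tauberian theorem.
\end{abstract}

\maketitle

\section{Introduction}

A strong restoring force keeps a Brownian path small. If
$$
dy(t)=-ay(t)\,dt+dw(t),\quad y(0)=0,
$$
then, as $a\to+\infty$,
$$
\bE\int_0^T y^2(t)\,dt\sim \frac{T}{2a},\qquad
\frac{a^2}{2}\,\bE\int_0^T y^2(t)\,dt\sim\frac{aT}{4}.
$$
The second quantity is the entropy of the law of $y$ relative to the Wiener
measure. When $T/(2a)=\varepsilon$, we have $aT/4=T^2/(8\varepsilon)$, which is
the exponent in the classical relation
\begin{equation}
\label{BM}
\ln\bP\left(\int_0^T w^2(t)\,dt\le\varepsilon\right)
\sim-\frac{T^2}{8}\,\varepsilon^{-1},\quad \varepsilon\to0;
\end{equation}
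cf. \cite{LiShao,NP}. The rate $\varepsilon^{-1}$ persists for finite systems
of linear equations with non-degenerate additive noise \cite[Theorem 4.5]{LM}.

For stochastic partial differential equations, small ball probabilities have
been studied in \cite{Martin} (wave equation) and in \cite{HL,KKM} (heat
equation), among other works. Our subject is the main theorem of Lototsky
\cite[Theorem 3.6]{Lot}, which concerns the equation
\begin{equation}
\label{PE}
\dot u(t)+\opr{A}^ru(t)=\dot W(t),\quad 0<t\le T,\quad u(0)=0.
\end{equation}
Here $r>0$, $\dot W$ is space-time white noise, and $\opr{A}$ is a
positive-definite self-adjoint elliptic operator of order $2\mm$ in dimension
$\dd$ whose eigenvalues obey the Weyl law. In the Sobolev norms generated by
$\opr{A}$, the result has three cases:
$$
\ln\bP\left(\int_0^T\|u(t)\|_{-\gamma}^2\,dt\le\varepsilon\right)\sim
\begin{cases}
-\mathfrak{C}\,\varepsilon^{-1},&\text{if }\gamma>\dd,\\[2pt]
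-\mathfrak{C}\,\varepsilon^{-1}|\ln\varepsilon|^2,&\text{if }\gamma=\dd,\\[2pt]
-\mathfrak{C}\,\varepsilon^{-\varpi},&\text{if }\frac{\dd}{2}-r\mm<\gamma<\dd,
\end{cases}
$$
with $\varpi=(2r\mm+\dd)/(2\gamma+2r\mm-\dd)$ and an explicit
$\mathfrak{C}$ in each case.

The proof in \cite{Lot}, the only one known to us, starts from the formula for
the Laplace transform of the squared norm of a scalar Ornstein-Uhlenbeck
process. It splits the logarithm of the transform into three series, compares
the first with an integral using the remainder in the Weyl law, estimates the
other two separately, and applies two exponential Tauberian theorems. There is
also a general approach to such problems, which requires the spectral
asymptotics of the covariance operator and a theorem converting them into
probabilities; see \cite[Section 5]{NP}.

We show that the computation preceding \eqref{BM} leads to a direct proof.
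Increase the drift of every Fourier coefficient of $u$. The high modes have a
large drift from the start and the low modes acquire one, so the
\emph{smallest} of the new drifts tends to infinity. This one number controls
all errors, in both the upper and the lower bound (Theorem \ref{th:bound}).
What remains is the leading term of a single series (Theorem \ref{th:main}).
The only results used from stochastic calculus are Girsanov's theorem and
It\^o's formula and isometry.

For $\gamma\ne\dd$ we obtain exactly the constants of \cite[Theorem 3.6]{Lot}.
For $\gamma=\dd$ the constant stated there is incorrect: its denominator $32$
must be $8$. We prove the corrected statement and locate the error after the
proof. All references to \cite{Lot} are to the arXiv version.

The ingredients are known. Removing a quadratic functional by a change of drift
is a classical device; see \cite[Lemma 17.3]{LS2} and \cite{PY}, and see
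\cite{BR} for large deviations of such functionals. The lower bound follows
Cram\'er's pattern of a change of measure and a law of large numbers
\cite[Section 2.2]{DZ}. In one dimension and for large time, conditioning on a
small $L_2$ norm is known to produce a stronger linear drift \cite{ALS,ALW}.
The numbers $A_k$ and the series $S$ below occur in \cite{Lot}, as part of the
Laplace transform at $p=z^2/2$. The contribution here is to use the $A_k$ as
drifts and to estimate the probability directly, uniformly over the modes.

We write $f\sim g$ if $f/g\to1$; the symbols $O$ and $o$ have their usual
meaning. The number $T>0$ is fixed.

\section{Background on small balls and change of drift}

For $a>0$, the law on $\mathcal{C}([0,T])$ of the solution of
$dx=-ax\,dt+dw$, $x(0)=0$, has the density
\begin{equation}
\label{Gir}
\exp\left(-\frac a2\big(x^2(T)-T\big)-\frac{a^2}{2}\int_0^Tx^2(t)\,dt\right)
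\end{equation}
with respect to the Wiener measure. This is Girsanov's theorem
\cite[Theorem 7.7]{LS1} combined with the identity
$2\int_0^Tx\,dx=x^2(T)-T$.

Let $w_k$, $k\ge1$, be independent standard Brownian motions, and let
$a_k,b_k$ be positive numbers with
\begin{equation}
\label{ab}
\lim_{k\to\infty}a_k=\infty,\qquad \sum_{k=1}^\infty\frac{b_k^2}{a_k}<\infty.
\end{equation}
Consider
\begin{equation}
\label{xi}
\xi=\sum_{k=1}^\infty b_k^2\int_0^Tx_k^2(t)\,dt,\qquad
dx_k=-a_kx_k\,dt+dw_k,\quad x_k(0)=0.
\end{equation}
For $z\ge0$, introduce the new drifts $A_k=A_k(z)=\sqrt{a_k^2+z^2b_k^2}$ and put
$$
M(z)=\frac T2\sum_{k=1}^\infty\frac{b_k^2}{A_k},\qquad
S(z)=\frac T2\sum_{k=1}^\infty(A_k-a_k),\qquad
\delta(z)=\frac{4}{\sqrt{T\min_kA_k}}.
$$
Both $M$ and $\delta$ are continuous and decrease to $0$ as $z\to\infty$. For
$M$ this follows from \eqref{ab} by dominated convergence. For $\delta$, note
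that each $A_k$ increases continuously to infinity, and that $A_k\ge a_k$, so
only finitely many of the $A_k$ ever lie below a given level. Finally,
$A_k'(z)=zb_k^2/A_k$ and monotonicity of $M$ give
\begin{equation}
\label{SM}
S(z)=\int_0^z tM(t)\,dt,\qquad z^2M(z)\le 2S(z)<\infty.
\end{equation}

\begin{theorem}
\label{th:bound}
Assume \eqref{ab}. If $\delta(z)\le1$ and
$\varepsilon=\big(1+\delta(z)\big)M(z)$, then
\begin{equation}
\label{bound}
\left|\,\ln\bP(\xi\le\varepsilon)-\frac{\varepsilon z^2}{2}+S(z)\right|
\le 2\delta(z)S(z)+\ln2 .
\end{equation}
\end{theorem}

\begin{proof}
Omit the argument $z$, and let $\xi_n,M_n,S_n$ be the $n$th partial sums of
$\xi,M,S$. Let $dy_k=-A_ky_k\,dt+dw_k$, $y_k(0)=0$. The $y_k$ are independent
centered Gaussian processes, and
\begin{equation}
\label{var}
\bE y_k^2(t)=\frac{1-e^{-2A_kt}}{2A_k}\le\frac1{2A_k}\le\frac{\delta^2T}{32}.
\end{equation}
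Put
$$
\eta_n=\sum_{k=1}^nb_k^2\int_0^Ty_k^2(t)\,dt,\qquad
R_n=\frac12\sum_{k=1}^n(A_k-a_k)\,y_k^2(T)\ge0.
$$
Divide the density \eqref{Gir} for $a=a_k$ by the one for $a=A_k$, and take the
product over $k\le n$. Because $A_k^2-a_k^2=z^2b_k^2$, we get
\begin{equation}
\label{tilt}
\bP(\xi_n\le\varepsilon)
=e^{-S_n}\,\bE\Big(e^{z^2\eta_n/2+R_n}\,\mathbf{1}_{\{\eta_n\le\varepsilon\}}\Big).
\end{equation}

\emph{Upper bound.} By \eqref{var}, the numbers
$\beta_k=(A_k-a_k)\bE y_k^2(T)$ satisfy $0\le\beta_k\le1/2$ and
$\sum_{k\le n}\beta_k\le\delta^2S_n/16\le\delta S_n$. Hence
$$
\bE e^{R_n}=\prod_{k=1}^n(1-\beta_k)^{-1/2}\le\prod_{k=1}^ne^{\beta_k}
\le e^{\delta S_n},
$$
and \eqref{tilt} gives
\begin{equation}
\label{up}
\ln\bP(\xi_n\le\varepsilon)\le\frac{\varepsilon z^2}{2}-S_n+\delta S_n.
\end{equation}

\emph{Lower bound.} By It\^o's formula,
$$
2A_k\int_0^Ty_k^2\,dt-T=2\int_0^Ty_k\,dw_k-y_k^2(T).
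$$
By It\^o's isometry and \eqref{var}, the expected absolute value of the
right-hand side is at most $2\delta T/\sqrt{32}+\delta^2T/32\le\delta T/2$.
Multiplying by $b_k^2/(2A_k)$ and summing, we find
$\bE|\eta_n-M_n|\le\delta M_n/2$. By Markov's inequality, the event
$|\eta_n-M_n|\le\delta M_n$ has probability at least $1/2$. On this event
$(1-\delta)M_n\le\eta_n\le\varepsilon$, so \eqref{tilt} and $R_n\ge0$ give
\begin{equation}
\label{low}
\ln\bP(\xi_n\le\varepsilon)\ge\frac{(1-\delta)M_nz^2}{2}-S_n-\ln2.
\end{equation}

The events $\{\xi_n\le\varepsilon\}$ decrease to $\{\xi\le\varepsilon\}$, so
\eqref{up} and \eqref{low} also hold without the index $n$. This proves
\eqref{bound}, because, by \eqref{SM},
\[
\frac{(1-\delta)Mz^2}{2}=\frac{\varepsilon z^2}{2}-\delta z^2M
\ge\frac{\varepsilon z^2}{2}-2\delta S.\qedhere
\]
\end{proof}

\begin{corollary}
\label{cor}
Assume \eqref{ab}, and assume that $z^2M(z)\sim2\theta S(z)$, $z\to\infty$, for
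some $\theta\in(0,1)$. Then there is $z=z(\varepsilon)$ such that, as
$\varepsilon\to0$,
\begin{equation}
\label{param}
z\to\infty,\qquad M(z)\sim\varepsilon,\qquad
\ln\bP(\xi\le\varepsilon)\sim-\frac{1-\theta}{2\theta}\,\varepsilon z^2.
\end{equation}
\end{corollary}

\begin{proof}
The positive function $(1+\delta)M$ decreases continuously to $0$. For small
$\varepsilon$, define $z$ by $(1+\delta(z))M(z)=\varepsilon$. Then
$z\to\infty$, $M(z)\sim\varepsilon$, and $S(z)\sim\varepsilon z^2/(2\theta)$.
The right-hand side of \eqref{bound} is $o(S(z))$, because $\delta(z)\to0$ and
$S(z)\ge T(A_1-a_1)/2\to\infty$.
\end{proof}

\section{Diagonalizable Stochastic Parabolic Equation}

We recall the setting of \cite{Lot}. The set $G$ is a smooth bounded domain in
$\bR^{\dd}$ or a smooth closed manifold of dimension $\dd$, and $\opr{A}$ is a
positive-definite self-adjoint elliptic operator of order $2\mm$ on $G$. Its
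eigenfunctions $\varphi_k$ form an orthonormal basis of $L_2(G)$. About the
eigenvalues $\lambda_k>0$ we assume only that
\begin{equation}
\label{Weyl}
\lambda_k\sim\mathfrak{S}\,k^{2\mm/\dd},\quad k\to\infty,
\end{equation}
for some $\mathfrak{S}>0$; in \cite{Lot}, the relative error in \eqref{Weyl} is
also required to be $O(k^{-1/\dd})$. The norm of $f=\sum_kf_k\varphi_k$ in the
Sobolev space $H^\gamma$, $\gamma\in\bR$, is given by
$$
\|f\|_\gamma^2=\sum_{k=1}^\infty\lambda_k^{\gamma/\mm}f_k^2.
$$
The noise in \eqref{PE} is the time derivative of the cylindrical Brownian
motion $W(t)=\sum_kw_k(t)\varphi_k$. Testing \eqref{PE} against $\varphi_k$
shows that the solution is $u(t)=\sum_ku_k(t)\varphi_k$, where
\begin{equation}
\label{modes}
du_k=-\lambda_k^ru_k\,dt+dw_k,\quad u_k(0)=0.
\end{equation}

\begin{theorem}
\label{th:main}
Assume \eqref{Weyl}, and let $u$ be the solution of \eqref{PE} with $r>0$.
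Then, as $\varepsilon\to0$,
\begin{multline}
\label{main}
\ln\bP\left(\int_0^T\|u(t)\|_{-\gamma}^2\,dt\le\varepsilon\right)\\
\sim
\begin{cases}
\displaystyle-\frac{T^2}{8}
\left(\sum_{k=1}^\infty\lambda_k^{-\gamma/(2\mm)}\right)^2\varepsilon^{-1},
&\text{if }\gamma>\dd,\\[16pt]
\displaystyle-\frac{\mathfrak{S}^{-\dd/\mm}T^2}{8}
\left(\frac{\dd}{\dd+2r\mm}\right)^2\varepsilon^{-1}|\ln\varepsilon|^2,
&\text{if }\gamma=\dd,\\[14pt]
-\mathfrak{C}_{\gamma,\mm}\,\varepsilon^{-\varpi},
&\text{if }\frac{\dd}{2}-r\mm<\gamma<\dd,
\end{cases}
\end{multline}
where
\begin{align}
\notag
&\tau=\frac{2r\mm+\dd}{4r\mm+2\gamma},\qquad
\varpi=\frac{\tau}{1-\tau}=\frac{2r\mm+\dd}{2\gamma+2r\mm-\dd},\\
\notag
&\mathfrak{C}_{\gamma,\mm}=\frac{\varpi^{\varpi}}{2}
\Big((1-\tau)\,\mathfrak{S}^{-\dd/(2\mm)}\,T\,C_{\gamma,\mm}\Big)^{1/(1-\tau)},\\
\label{C}
&C_{\gamma,\mm}=\int_0^\infty
\frac{dy}{y^{2(r\mm+\gamma)/\dd}+\sqrt{y^{4(r\mm+\gamma)/\dd}+y^{2\gamma/\dd}}}.
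\end{align}
\end{theorem}

\begin{proof}
Put
$$
q=\frac\gamma\dd,\qquad s=\frac{2r\mm+\gamma}{\dd},\qquad
\sigma=\mathfrak{S}^{-\dd/(2\mm)},\qquad
\mu_k=\lambda_k^{\dd/(2\mm)}\sim\frac k\sigma.
$$
The condition $\gamma>\frac\dd2-r\mm$ says that $q+s>1$; as $s>q$, it also
gives $s>0$. By \eqref{modes}, the integral in \eqref{main} is the variable
\eqref{xi} with $a_k=\mu_k^{s-q}$ and $b_k=\mu_k^{-q}$. Condition \eqref{ab}
holds because $s>q$ and $b_k^2/a_k=\mu_k^{-q-s}$. The series to be evaluated is
\begin{equation}
\label{F}
F(z):=zM(z)=\frac T2\sum_{k=1}^\infty\mu_k^{-q}\,\phi(\mu_k/N),
\end{equation}
where $N=z^{1/s}$ and $\phi(y)=(1+y^{2s})^{-1/2}$. By \eqref{SM},
$S(z)=\int_0^zF(t)\,dt$.

\medskip
\emph{Case $\gamma>\dd$, that is, $q>1$.} By monotone convergence,
$F(z)\to\frac T2\sum_kb_k<\infty$. Then $S(z)\sim zF(z)$, and Corollary
\ref{cor} with $\theta=1/2$ gives
\begin{equation}
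\label{half}
\varepsilon z\sim F(z),\qquad
\ln\bP(\xi\le\varepsilon)\sim-\frac{\varepsilon z^2}{2}
\sim-\frac{F^2(z)}{2\varepsilon}.
\end{equation}
This is the first relation in \eqref{main}.

\medskip
\emph{Case $\gamma=\dd$, that is, $q=1$.} Since $0\le1-\phi(y)\le y^s$ and
$\phi(y)\le y^{-s}$, the series in \eqref{F} differs from
$\sum_{k\le N}\mu_k^{-1}\sim\sigma\ln N$ by at most
$$
N^{-s}\sum_{k\le N}\mu_k^{s-1}+N^s\sum_{k>N}\mu_k^{-s-1}=O(1).
$$
Therefore
$$
F(z)\sim\frac{T\sigma}{2s}\,\ln z.
$$
Again $S(z)\sim zF(z)$, so \eqref{half} holds. Taking logarithms in
$\varepsilon z\sim F(z)$ shows that $\ln z\sim|\ln\varepsilon|$, and so
$$
\ln\bP(\xi\le\varepsilon)\sim
-\frac{T^2\sigma^2}{8s^2}\,\varepsilon^{-1}|\ln\varepsilon|^2.
$$
This is the second relation in \eqref{main}.

\medskip
\emph{Case $\gamma<\dd$, that is, $q<1$.} Now \eqref{F} is a multiple of a
Riemann sum for $g(y)=y^{-q}\phi(y)$. As $N\to\infty$,
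\begin{equation}
\label{Riemann}
\frac1N\sum_{k=1}^\infty g(\mu_k/N)
=\int_0^\infty g\big(\mu_{\lceil Ny\rceil}/N\big)\,dy
\to\int_0^\infty g(y/\sigma)\,dy=\sigma J,
\end{equation}
where $J=\int_0^\infty g(y)\,dy$. The convergence is dominated. Indeed, $g$ is
bounded by the non-increasing integrable function
$h(y)=\min\big(y^{-\max(q,0)},\,y^{-q-s}\big)$, and $\mu_k\ge ck$ for some
$c>0$, so $g(\mu_{\lceil Ny\rceil}/N)\le h(cy)$.

To identify $J$, note that $(1-q)/s=2\tau-1\in(0,1)$ and that the integrand in
\eqref{C} equals
$$
y^{-q}\Big(\sqrt{1+y^{2s}}-y^s\Big)=\int_0^1y^{-q}\phi\big(yt^{-1/s}\big)\,dt.
$$
Integrating in $y$ first, we get
$C_{\gamma,\mm}=J\int_0^1t^{2\tau-1}dt=J/(2\tau)$. Thus \eqref{F} and
\eqref{Riemann} give
$$
F(z)\sim\frac{T\sigma J}{2}\,N^{1-q}=Kz^{2\tau-1},\qquad
K=\tau\sigma TC_{\gamma,\mm}.
$$
Then $2\tau S(z)\sim zF(z)$, and Corollary \ref{cor} with $\theta=\tau$ gives
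$\varepsilon\sim Kz^{2\tau-2}$ and
$$
\ln\bP(\xi\le\varepsilon)\sim-\frac{\varepsilon z^2}{2\varpi}
\sim-\frac{K^{1/(1-\tau)}}{2\varpi}\,\varepsilon^{-\varpi}.
$$
Since $\tau=(1-\tau)\varpi$ and $1/(1-\tau)=1+\varpi$, we have
$K^{1/(1-\tau)}/(2\varpi)=\mathfrak{C}_{\gamma,\mm}$.
\end{proof}

The second line of \eqref{main} is four times the corresponding line of
\cite[Theorem 3.6]{Lot}. The need for a correction can be checked independently
of our proof. For $\gamma=\dd$, relations (3.19) and (3.20) of \cite{Lot} give
$$
\ln\bE e^{-p\xi}\sim-\alpha\sqrt p\,\ln p,\quad p\to\infty,\qquad
\alpha=\frac{T\sigma}{2^{3/2}s}.
$$
The inequality $\bP(\xi\le\varepsilon)\le e^{p\varepsilon}\,\bE e^{-p\xi}$ with
$p=(\alpha\varepsilon^{-1}\ln\varepsilon)^2$ then yields
$$
\ln\bP(\xi\le\varepsilon)\le
-\big(\alpha^2+o(1)\big)\,\varepsilon^{-1}|\ln\varepsilon|^2.
$$
This agrees with \eqref{main} and rules out the constant $\alpha^2/4$ stated in
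\cite{Lot}. The factor is lost in the Tauberian statement
\cite[Theorem 2.2]{Lot}, which in effect replaces $\ln p$ by
$|\ln\varepsilon|$, whereas here $\ln p\sim2|\ln\varepsilon|$.

As an example, take $u_t=u_{xx}+\dot W$ on $[0,\pi]$ with zero initial and
boundary conditions, so that $\dd=\mm=r=\mathfrak{S}=1$. For $\gamma=1$,
$$
\ln\bP\left(\int_0^T\|u(t)\|_{-1}^2\,dt\le\varepsilon\right)
\sim-\frac{T^2}{72}\,\varepsilon^{-1}|\ln\varepsilon|^2.
$$
For $\gamma=0$ we have $\tau=3/4$, $\varpi=3$, and
$$
\ln\bP\left(\int_0^T\!\!\int_0^\pi u^2(t,x)\,dx\,dt\le\varepsilon\right)
\sim-\frac{27}{512}\,C_{0,1}^4\,T^4\,\varepsilon^{-3},
$$
where
$$
C_{0,1}=\frac23\int_0^\infty\frac{dy}{\sqrt{1+y^4}}
=\frac{\Gamma(1/4)^2}{6\sqrt\pi}\approx1.236.
$$
The general formula of \cite{Lot} also gives $27/512$, although $81/512$ is
printed in \cite[(3.32)]{Lot}.

\section{Further Directions}

\subsection{Other norms and correlated noise}
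Diagonal changes of the norm and of the noise covariance, as considered in
\cite[Section 4]{Lot}, only change the weights $b_k$ in \eqref{xi}. Theorem
\ref{th:bound} applies to them whenever the weights are positive and \eqref{ab}
holds. For summable weights, no regularity of either sequence is needed.

\begin{proposition}
Let $a_k,b_k>0$, $a_k\to\infty$, and $\sum_kb_k<\infty$. Then the variable
\eqref{xi} satisfies
$$
\ln\bP(\xi\le\varepsilon)\sim
-\frac{T^2}{8}\left(\sum_{k=1}^\infty b_k\right)^2\varepsilon^{-1},
\quad\varepsilon\to0.
$$
\end{proposition}

\begin{proof}
Condition \eqref{ab} holds, and $zb_k/A_k$ increases to $1$ for each $k$. Hence
$zM(z)\to\frac T2\sum_kb_k$, and Corollary \ref{cor} applies with $\theta=1/2$,
as in \eqref{half}.
\end{proof}

\subsection{Limits of the argument}
The condition $a_k\to\infty$ is what makes $\delta(z)$ small. For the noise $W$
itself, $a_k=0$ and $\inf_kA_k=0$, so the argument does not cover the separate
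result on $W$ in \cite[Theorem 3.3]{Lot}. A non-zero initial condition adds a
term in $x^2(0)$ to the exponent in \eqref{Gir}, and is not treated here.

\section{Summary}

For a diagonal system satisfying \eqref{ab} and starting from zero, replacing
the drifts $a_k$ by $\sqrt{a_k^2+z^2b_k^2}$, with $z$ large, concentrates the
squared norm near $M(z)$. At $\varepsilon=(1+\delta(z))M(z)$, the logarithm of
the small ball probability is $\varepsilon z^2/2-S(z)$, up to an error
$o(S(z))$. For equation \eqref{PE} under the Weyl law, the three cases of
Theorem \ref{th:main} correspond to convergence, logarithmic divergence, and
power divergence of the series $\sum_k\lambda_k^{-\gamma/(2\mm)}$.

\end{document}
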